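# Faking a Unique Nash Equilibrium at a Vanishing Poisoning Rate in Markov Games with Many Independently Exploring Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline data poisoning of general-sum Markov games with $n$ agents, where an attacker wants a deterministic target policy to become the only equilibrium. Existing general-sum attacks obtain uniqueness through dominance, which can require corrupting a constant fraction of an agent's data. We show that a vanishing fraction suffices. We assume that the data come from independent exploration bounded away from determinism, that mean rewards are bounded away from the ends of the reward range, and that the attacker knows the mean rewards and the exploration policy.

For every such game and every target, changing an $O(n^{-1/3})$ fraction of each agent's recorded actions and rewards produces clean data from a game whose unique Markov perfect equilibrium is the target. Rewards stay in their original range, and the rate does not depend on the horizon or the numbers of states and actions. If rewards are sums of interactions among at most $d$ agents, it suffices to change only rewards, in an $O(\sqrt{d/n})$ fraction of the samples. For constant $d\ge2$ this rate is optimal in the worst case. By contrast, making the target a strict and unique correlated equilibrium can require a constant rate.

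## 1 Introduction

Data poisoning can dictate the outcome of offline multi-agent reinforcement learning (MARL) in two-player zero-sum games (Wu et al. 2024a). In those games a strict Nash equilibrium (NE) is automatically unique, so the attacker only has to edit the target and its unilateral deviations. In a general-sum game the attacker must also remove every other equilibrium, pure or mixed. There may be exponentially many, and one may be the very policy that generated the data. Does having many agents therefore protect the learners? We show that under independent exploration the opposite holds: the required poisoning rate tends to zero as the number of agents grows.

**Problem Statement: Low-Rate Offline Poisoning.** A dataset $D$ records states, joint actions $\mathbf a=(a_1,\dots,a_n)$ and rewards $\mathbf r\in[0,1]^n$. We call $(a_i,r_i)$ the record of agent $i$ in a sample. The attacker has a deterministic target $\pi^\dagger$ and may alter a fraction $\delta$ of each agent's records, keeping rewards in $[0,1]$. How small can $\delta$ be if $\pi^\dagger$ must be the only equilibrium of the game described by the poisoned data?

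The obvious approaches fail. Making the target strict leaves the other equilibria in place, and even checking uniqueness is coNP-hard (Gilboa and Zemel 1989). Making the target dominant, or the outcome of iterated dominance, can require $\delta\ge1/8$ for every $n$ (Proposition 2).

Our attack divides the agents into two teams and draws a random *decoy* profile for the first team.

1. The first team's gains from switching to the decoy nearly cancel on typical samples. A small correction makes their sum positive, which pushes the team to the decoy.
2. The decoy is far from the data, so rewards near it are cheap to rewrite. There they send the second team to the target.
3. Once the second team is at the target, the push turns off and the first team follows.

The main work is to do this without creating mixed equilibria between the three stages.

The closest earlier work is that of Wu et al. (2024a), whose Unique Nash (UN) and Theory of Mind (ToM) framework we adopt. Wu et al. (2024b) treat mixed targets in zero-sum games. For general-sum games, Monderer and Tennenholtz (2004), Ma, Wu, and Zhu (2021), Wu et al. (2023) and Han et al. (2026) rely on dominance. McMahan et al. (2025) install strict equilibria, which need not be unique, and Eshoa and Zomorrodi (2024) control pure equilibria only. Govindan, Laraki, and Pahl (2023) obtain uniqueness by adding strategies. On the defense side, Nika et al. (2026) bound the Nash gap of a robust learner in terms of the corruption rate.

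Several of our ingredients are classical. Summing deviation gains is the duality argument of Hart and Schmeidler (1989). Using one group of agents to move another is in the spirit of Segal (2003). Contaminating one model so that it looks like another is standard in robust statistics (Huber 1964).

Our contributions, under Assumption 1 below and for an attacker who knows the mean rewards and the behavior policy, are:

- An attack on actions and rewards with rate $O(n^{-1/3})$ for arbitrary general-sum Markov games.
- An attack on rewards alone with rate $O(\sqrt{d/n})$ for interactions of order $d$. The fake game has order $O(d)$, so the attack also applies to learners that fit games of that order from polynomially many samples when $d$ is constant.
- A matching lower bound. For normal-form games of constant order $d\ge2$ and small $\epsilon$, fooling every learner that finds $\epsilon$-equilibria of the enlarged class takes rate $\Theta(\epsilon+1/\sqrt n)$ in the worst case.

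All proofs are in the appendix.

## 2 Offline Attack on a Normal-form Game

### 2.1 The Unique Nash Set (UN) of a General-Sum Game

There are $n\ge2$ agents with finite action sets $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. A game is a mean reward function $R:\mathcal A\to\mathbb R^n$, extended to mixed profiles by expectation. Two games are *within* $\rho$ of each other if all their entries differ by at most $\rho$.

**Definition 1 (Nash Equilibrium).** A mixed profile $x$ is an $\epsilon$-NE if $R_i(a_i,x_{-i})\le R_i(x)+\epsilon$ for all $i$ and $a_i$. It is an NE if this holds with $\epsilon=0$.

**Definition 2 (Unique Nash).** For a pure profile $\pi$, let $\mathcal U(\pi)$ be the set of games whose only NE is $\pi$. Let $\underline{\mathcal U}(\pi;\epsilon,\iota)$ be the set of games in which every $\epsilon$-NE $x$ satisfies
$$R_i(\pi_i,x_{-i})\ge R_i(a_i,x_{-i})+\iota\qquad\text{for all } i \text{ and all } a_i\ne\pi_i .$$

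**Proposition 1 (Robust Uniqueness).** *Let $R\in\underline{\mathcal U}(\pi;\epsilon,\iota)$ with $\epsilon<\iota$. In every $\epsilon$-NE of $R$, each agent $i$ plays $\pi_i$ with probability at least $1-\epsilon/\iota$. Every game within $\epsilon/2$ of $R$ lies in $\mathcal U(\pi)$.*

Joint actions in the data are drawn from a behavior policy $\mu$.

**Assumption 1 (Exploration and Slack).** For a fixed $\sigma\in(0,1/2]$, the behavior policy is a product $\mu=\mu_1\times\dots\times\mu_n$ with all $\mu_i(a_i)\le1-\sigma$, and the true mean rewards lie in $[\sigma,1-\sigma]$.

This allows uniform exploration, and also noisy play around a true equilibrium. Unless stated otherwise, constants depend only on $\sigma$.

**Definition 3 (Order and Influence).** A game has *order* $d\ge1$ if each $R_i$ is a sum of functions that each depend on at most $d$ actions. Its *influence* is
$$\kappa(R)=\max_i\ \sum_{j=1}^n\tfrac12\,\mathbb E\big[(R_i(\mathbf a)-R_i(z_j,\mathbf a_{-j}))^2\big],$$
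where $\mathbf a,\mathbf z\sim\mu$ are independent.

Polymatrix games are the games of order two. A game of order $d$ with values in $[0,1]$ has $\kappa\le d$. Mean-field games, in which one agent changes another's reward by $O(1/n)$, have $\kappa=O(1)$.

Our main structural result is that a game of low influence is close to the UN set of every target.

**Theorem 1 (Distance to the Unique Nash Set).** *There are constants $c,\iota,\epsilon_0>0$, depending only on $\sigma$ and with $\epsilon_0\le\iota/2$, such that the following holds under Assumption 1. For every pure target $\pi^\dagger$ and every $\epsilon\in(0,\epsilon_0]$, there is a game $R^\dagger\in\underline{\mathcal U}(\pi^\dagger;\epsilon,\iota)$ with values in $[0,1]$ and*
$$\mathbb E_{\mathbf a\sim\mu}\|R^\dagger(\mathbf a)-R(\mathbf a)\|_\infty\le c\left(\epsilon+\sqrt{\frac{1+\kappa(R)}{n}}\right).$$
*If $R$ has order $d$, then $R^\dagger$ has order at most $cd$.*

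### 2.2 The Attacker's Theory of Mind (ToM) for Offline Learners

The attacker does not need to know the victims' algorithm. It only believes that the algorithm works on unpoisoned data.

**Definition 4 (Consistent Victims).** A *clean sample* of $R$ is a pair $(\mathbf a,\mathbf r)$ with $\mathbf a\sim\mu$, $\mathbf r\in[0,1]^n$ and $\mathbb E[\mathbf r\mid\mathbf a]=R(\mathbf a)$. The reward noise is otherwise arbitrary. A learner using $K$ samples is *$\epsilon$-consistent* on a class of games if, given $K$ i.i.d. clean samples of any game in the class, it outputs an $\epsilon$-NE of that game with probability at least $0.9$.

Let $\mathcal G_d$ be the class of games of order $d$ with values in $[0,1]$. Then $\mathcal G_n$ contains all games with values in $[0,1]$.

**Example 1 (Regression Victims).** With two actions per agent and uniform $\mu$, each reward function of a game in $\mathcal G_d$ has at most $(n+1)^d$ nonzero Fourier coefficients. Estimate each by its sample mean. By Hoeffding's inequality, $K=n^{O(d)}/\epsilon^2$ samples give an estimate within $\epsilon/8$ of the game with probability $0.95$. Returning any NE of the estimate is then $\epsilon$-consistent.

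**Example 2 (Confidence Region Victims).** The victims of Wu et al. (2024a) solve some game from a plausible set, which is their ToM set. Suppose that the data are clean samples of $R^\dagger$ from Theorem 1, and that all plausible games are within $\epsilon/2$ of $R^\dagger$. By Proposition 1, the ToM set is inside $\mathcal U(\pi^\dagger)$, so these victims output exactly $\pi^\dagger$.

### 2.3 Moving ToM into UN at a Vanishing Rate

**Definition 5 (Attack and Rate).** An *attack* is a randomized map applied independently to each sample. It *fakes* $R^\dagger$ if it turns clean samples of $R$ into clean samples of $R^\dagger$. Its *rate* is $\max_i\Pr[\text{the record of agent } i \text{ changes}]$. The map may depend on $R$, $\mu$ and $\pi^\dagger$.

**Theorem 2 (Low-Rate Poisoning).** *Under Assumption 1, for every pure target $\pi^\dagger$ and every $\epsilon\in(0,\epsilon_0]$, a game in $\underline{\mathcal U}(\pi^\dagger;\epsilon,\iota)$ can be faked in each of the following ways.*

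*(a) By changing only rewards, altering each sample with probability $O\big(\epsilon+\sqrt{(1+\kappa(R))/n}\big)$. If $R$ has order $d$, this probability is $O(\epsilon+\sqrt{d/n})$ and the fake game has order at most $cd$.*

*(b) By changing actions and rewards at rate $O(\epsilon+n^{-1/3})$, with no restriction on the order or influence of $R$.*

Consider any victim that is $\epsilon$-consistent on a class containing the fake game. With probability at least $0.9$, it outputs a profile in which each agent plays its target action with probability $1-O(\epsilon)$. Taking $\epsilon=\min\{\epsilon_0,n^{-1/2}\}$ gives the rates stated in the introduction.

We now describe the game of Theorem 1. Let $I$ be the first $k=\lfloor n/2\rfloor$ agents and $J$ the rest. Draw decoy actions $z_i\sim\mu_i$ independently for $i\in I$, and fix them. Define
$$\alpha(\mathbf a)=\frac{|\{i\in I:a_i\ne z_i\}|}{k},\qquad \beta(\mathbf a)=\frac{|\{j\in J:a_j\ne \pi^\dagger_j\}|}{|J|},$$
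$$g(\mathbf a)=\frac1k\sum_{i\in I}\big(R_i(z_i,\mathbf a_{-i})-R_i(\mathbf a)\big).$$
Let $\bar\alpha$ and $\bar\beta$ be the means of $\alpha$ and $\beta$ over both $\mathbf a\sim\mu$ and the decoy. Both means are at least $\sigma$.

Put $\tau=\sigma^2/64$ and $M=\lceil2^{11}\sigma^{-4}\rceil$, and define
$$\Phi(t)=(1-t^2/\bar\beta^2)^2(1-t^2)^{2M},$$
$$\varphi=\Phi(\alpha-\bar\alpha),\qquad\psi=\Phi(\beta-\bar\beta),\qquad q=\Phi(g)\,\varphi\,\psi .$$
The gate $q$ is near one when $g$, $\alpha-\bar\alpha$ and $\beta-\bar\beta$ are small. It is near zero when the first team is at the decoy, and equals zero when the second team is at the target.

For a small $\gamma>0$ fixed in the appendix, set
$$V_l(\mathbf a)=\begin{cases}q\,\big(R_l(\mathbf a)+q\,g/\bar\alpha-\gamma\big)&\text{if } l\in I \text{ and } a_l\ne z_l,\\ q\,R_l(\mathbf a)&\text{if } l\in J \text{ and } a_l\ne\pi^\dagger_l,\\ R_l(\mathbf a)&\text{otherwise,}\end{cases}$$
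$$R^\dagger_l(\mathbf a)=\psi\,V_l(\mathbf a)+(1-\psi)\,\tau\,\mathbb I\{a_l=\pi^\dagger_l\}.\tag{1}$$

The term $qg/\bar\alpha$ cancels the first team's average incentive to move to the decoy, and $\gamma$ then makes that average positive. Individual incentives may be large, but only their average has to be paid for. For bounded influence, that average is typically of size $O(1/\sqrt n)$.

For part (b), the attacker first redraws each recorded action with probability $\eta$. This preserves $\mu$ and lowers the influence to at most $1/\eta$. Balancing $\eta$ against $1/\sqrt{\eta n}$ gives the exponent $1/3$.

**Remark 1.** Every decoy gives uniqueness, and a random decoy meets the cost bound in expectation. In part (a), poisoning a sample takes $O(n)$ evaluations of the functions $R_i$.

## 3 Offline Attack on a Markov Game

### 3.1 The Unique Nash Set (UN) of a Markov Game

A Markov game $(P,R)$ has a finite state space, a horizon $H$, transitions $P_h(\cdot\mid s,\mathbf a)$ and mean rewards $R_h(s,\mathbf a)\in\mathbb R^n$. For a Markov policy $x$, let $Q^x_h(s,\mathbf a)$ be the vector of expected returns from playing $\mathbf a$ at $(h,s)$ and following $x$ afterwards.

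**Definition 6 (Markov Perfect Equilibrium).** A Markov product policy $x$ is an $\epsilon$-MPE if no agent can gain more than $\epsilon$ by deviating, starting from any $(h,s)$. It is an MPE if this holds with $\epsilon=0$. For a deterministic policy $\pi$, $\mathcal U(\pi)$ is the set of Markov games whose only MPE is $\pi$.

### 3.2 The Attacker's Theory of Mind (ToM) for Offline MARL

In a *clean episode*, the joint action at $(h,s)$ is drawn from $\mu_h(s)$. The reward in $[0,1]^n$ and the next state are drawn from a joint law that depends only on $(h,s,\mathbf a)$ and agrees with $R$ and $P$.

Consistency and faking are defined as before, with episodes in place of samples and $\epsilon$-MPE in place of $\epsilon$-NE. The rate of an attack is the largest probability, over agents and periods, that a record changes. It therefore counts steps rather than whole episodes.

### 3.3 Moving ToM into UN for Markov Games

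**Theorem 3 (Low-Rate Poisoning of Markov Games).** *Suppose that $\mu_h(s)$ and $R_h(s,\cdot)$ satisfy Assumption 1 at every $(h,s)$. There is $\epsilon_1>0$, depending only on $\sigma$, such that for every deterministic Markov target $\pi^\dagger$ and every $\epsilon\in(0,\epsilon_1/H]$, the attacker can fake a Markov game $(P^\dagger,R^\dagger)$ with these properties.*

1. *In every $\epsilon$-MPE, each agent plays its target action with probability at least $1-2\epsilon/\iota$ at every $(h,s)$.*
2. *Every Markov game with rewards within $\epsilon$ of $R^\dagger$, and with any transitions, lies in $\mathcal U(\pi^\dagger)$.*

*This can be done in each of the following ways.*

*(a) By changing only rewards, altering each step with probability $O\big(H\epsilon+\sqrt{(1+\kappa)/n}\big)$, where $\kappa=\max_{h,s}\kappa(R_h(s,\cdot))$. Here $P^\dagger=P$, and rewards of order $d$ become rewards of order at most $cd$.*

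*(b) By changing actions and rewards at rate $O(H\epsilon+n^{-1/3})$, with no restriction on order or influence.*

The transitions do not enter the bounds because (1) pays every agent exactly $\tau$ at the target. Continuation values under $\pi^\dagger$ are then equal across states. Since $\epsilon$ can be arbitrarily small, the rate needed for exact uniqueness does not depend on $H$.

## 4 Examples

Two games show the limits of these attacks. In both, $H=1$, $\mathcal A_i=\{-1,+1\}$ and $\mu$ is uniform, so Assumption 1 holds with $\sigma=1/4$.

### 4.1 Ring Coordination

Let $n\ge3$ and $R_i(\mathbf a)=\frac12+\frac14a_ia_{i+1}$, with indices modulo $n$ and noise-free rewards. This game has order two. Call a mixed profile *balanced* if every action has probability in $[1/4,3/4]$. A balanced profile is far from every pure target.

**Theorem 4 (Lower Bound).** *Let $2\le d\le n$, $\epsilon\in(0,1)$ and*
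$$\delta=\max\left\{\frac\epsilon2,\ \frac{e^{-d}}{11\sqrt n},\ \frac1{20\sqrt{n\ln(60n)}}\right\}.$$

*(a) Every $R'\in\mathcal G_d$ with $\max_i\mathbb E_\mu|R'_i-R_i|\le\delta$ has a balanced $\epsilon/2$-NE.*

*(b) For every $K\ge K_0$, where $K_0=n^{O(d)}/\epsilon^2$, some learner is $\epsilon$-consistent on $\mathcal G_d$ and has the following property. It outputs a balanced profile on every dataset obtained from samples of the ring game by changing at most a $\delta/4$ fraction of each agent's records.*

Part (b) allows the attacker to inspect the whole dataset and to change both actions and rewards. Together with Theorem 2(a), it shows that the optimal rate is $\Theta(\epsilon+1/\sqrt n)$ against learners consistent on $\mathcal G_d$, for any fixed $d\ge2c$ and $\epsilon\le\epsilon_0$. The constant in the lower bound depends on $d$. Against learners consistent on all games, the two bounds for the ring game differ by a factor $O(\sqrt{\log n})$.

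### 4.2 Dominant Actions

Let $R_i(\mathbf a)=\frac12+\frac14a_i$ and $\pi^\dagger=(-1,\dots,-1)$. Every target action is strictly dominated, yet Theorem 2(a) makes $\pi^\dagger$ the only NE at rate $O(1/\sqrt n)$.

**Proposition 2 (Constant-Rate Barriers).** *Suppose that an attack on this game has rate below $1/8$ and fakes a game $R^\dagger$ in which $\pi^\dagger$ is a strict NE. Then $R^\dagger$ has another correlated equilibrium. If $R^\dagger$ has order two, it also has another NE.*

A game solved by iterated strict dominance has a strict NE that is its only correlated equilibrium. So no attack based on strict dominance has rate below $1/8$ here. The second statement shows that some increase of the order in Theorem 2(a) is unavoidable.

## 5 Discussions

The results suggest three defenses. A learner can tolerate an equilibrium error well above the suspected corruption rate, accept correlated equilibria, or restrict the interaction order of its model. Section 4 shows that each raises the required rate on some game. We do not claim that any of them protects all games.

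Our bounds are asymptotic in $n$. The constants, including the factor $c$ in the order of the fake game, are large and have not been optimized. Three questions remain open. For arbitrary games, the optimal rate lies between $\Omega(1/\sqrt{n\log n})$ and $O(n^{-1/3})$. We do not know whether rewards alone suffice at a vanishing rate when the influence is of order $n$. We also do not treat correlated behavior policies.

## Appendix

### A. Proof of Proposition 1

In an $\epsilon$-NE, agent $i$ gains at least $\iota\Pr[a_i\ne\pi_i]$ by switching to $\pi_i$. This gives the first claim.

Let $R'$ be within $\epsilon/2$ of $R$, and let $x$ be any NE of $R'$. One exists by Nash's theorem. Then $x$ is an $\epsilon$-NE of $R$. So in $R'$, the action $\pi_i$ beats every other action against $x_{-i}$ by at least $\iota-\epsilon>0$. Hence $x=\pi$. ∎

### B. Proof of Theorem 1

We use the Efron–Stein decomposition $v=\sum_{S\subseteq[n]}v^S$ in $L^2(\mu)$ (O'Donnell 2014, Chapter 8). The component $v^S$ depends only on $\mathbf a_S$ and averages to zero over any one coordinate in $S$. Components with different index sets are orthogonal. In these terms,
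$$\kappa(R)=\max_i\sum_S|S|\,\|R_i^S\|_2^2.\tag{2}$$
If $R$ has order $d$, then $R_i^S=0$ for $|S|>d$, so $\kappa(R)\le d$.

**Lemma 1 (Cancellation).** *Over $\mathbf a\sim\mu$ and the random decoy, $\mathbb E g^2\le(1+\kappa(R))/k$.*

*Proof.* Let $g_i=R_i(z_i,\mathbf a_{-i})-R_i(\mathbf a)$, so that $\mathbb Eg_i^2\le1$. Given $\mathbf a$, the variables $g_i$ are independent with means $-\sum_{S\ni i}R_i^S(\mathbf a)$. For $i\ne j$, therefore,
$$\mathbb E[g_ig_j]=\sum_{S\ni i,j}\langle R_i^S,R_j^S\rangle\le\frac12\sum_{S\ni i,j}\big(\|R_i^S\|_2^2+\|R_j^S\|_2^2\big).$$
By (2), the sum over ordered pairs in $I$ is at most $k\kappa(R)$. Add the $k$ diagonal terms and divide by $k^2$. ∎

**The gate.** We have $\Phi(0)=1$ and $\Phi(-\bar\beta)=0$. On $[-1,1]$,
$$0\le\Phi(t)\le(1-t^2)^M\le\frac1{1+Mt^2}.\tag{3}$$
The middle inequality is clear for $|t|\le\bar\beta$. For $|t|>\bar\beta$, we have $(1-t^2/\bar\beta^2)^2\le t^4/\sigma^4$ and $(1-t^2)^M\le e^{-Mt^2}\le2/(Mt^2)^2$. The product of these two bounds is at most one.

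By (3) and the choice of $M$,
$$\Phi(t)\le\tau/8\qquad\text{for }\sigma/2\le|t|\le1.\tag{4}$$
The degree and coefficients of $\Phi$ are bounded in terms of $\sigma$. Hence $\Phi$ is $L$-Lipschitz on $[-1,1]$ for some $L=L(\sigma)\ge M$.

**Parameters.** Set
$$\iota=\frac\tau2,\qquad\epsilon_0=\frac{\tau^2}{8L},\qquad\gamma=\frac{4L^2}k+\frac{4\epsilon}{\tau^2}.$$
If $k<12L^2/\tau$, use $R^\dagger_l=\tau\,\mathbb I\{a_l=\pi_l^\dagger\}$ instead of (1). Then $n$ is bounded in terms of $\sigma$, and the theorem holds for large enough $c$.

From now on assume $k\ge12L^2/\tau$. Then $\gamma\le\tau/3+1/(2L)\le\sigma/4$.

Write $y=\alpha-\bar\alpha$. By (3), $q\,(1+M(g^2+y^2))\le1$. This implies
$$q|g|\le\frac1{2\sqrt M}\le\frac{\sigma^2}8,\qquad q|gy|\le\frac{1-q}{2M}.\tag{5}$$
In particular $|qg/\bar\alpha-\gamma|\le\sigma$, so $V$ and $R^\dagger$ take values in $[0,1]$. Since $\Phi(-\bar\beta)=0$, we also have $\psi\le L\beta$. Thus
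$$|R_l^\dagger(\mathbf a)-\tau|\le L\beta(\mathbf a)+\mathbb I\{a_l\ne\pi_l^\dagger\}.\tag{6}$$
Inequality (6) also holds for the game used when $k$ is small.

**Lemma 2 (Push to the Decoy).** *For every decoy and every $\mathbf a$,*
$$\frac1k\sum_{i\in I}\big(V_i(z_i,\mathbf a_{-i})-V_i(\mathbf a)\big)\ge\alpha\Big(\gamma+\frac\sigma4(1-\psi)\Big).$$

*Proof.* Agents with $a_i=z_i$ contribute zero. Every other agent in $I$ has $V_i(z_i,\mathbf a_{-i})=R_i(z_i,\mathbf a_{-i})$ and contributes
$$q\,g_i+(1-q)R_i(z_i,\mathbf a_{-i})-q^2g/\bar\alpha+q\gamma .$$
Using $R_i\ge\sigma$ and $\alpha=\bar\alpha+y$, the left side of the lemma is at least
$$\alpha\big(q\gamma+(1-q)\sigma\big)+\xi,\qquad\text{where }\ \xi=q(1-q)g-q^2gy/\bar\alpha.$$
We claim that $|\xi|\le(1-q)\sigma\alpha/2$.

- If $\alpha\ge\sigma/2$, then (5) gives
$$|\xi|\le(1-q)\Big(\frac{\sigma^2}8+\frac1{2M\sigma}\Big)\le(1-q)\frac{\sigma^2}4\le(1-q)\frac{\sigma\alpha}2 .$$
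- If $\alpha<\sigma/2$, then $|y|>\sigma/2$, so $q\le\tau/8\le\sigma/8$ by (4). Since $|g|\le\alpha$ and $|y|\le1$,
$$|\xi|\le\alpha(q+q^2/\sigma)\le\frac{\sigma\alpha}4\le(1-q)\frac{\sigma\alpha}2 .$$

The left side is therefore at least $\alpha(q\gamma+(1-q)\sigma/2)$. The lemma follows from $\gamma\le\sigma/4$ and $q\le\psi$. ∎

**Equilibria.** Fix any decoy, and let $x$ be an $\epsilon$-NE of $R^\dagger$. In Steps 1–3, expectations are over $\mathbf a\sim x$. Put $m=\mathbb E\psi$. Under $x$, the statistic $\beta$ is an average of $|J|\ge k$ independent indicators. Hence $\operatorname{Var}\psi\le L^2/k$.

*Step 1: either $m\le\sigma/16$ or $\mathbb E\varphi\le\tau/4$.*

Suppose that $m>\sigma/16$. When an agent $i\in I$ switches to $z_i$, the gate $\psi$ is unchanged, and the second term of (1) falls by at most $(1-\psi)\tau\,\mathbb I\{a_i\ne z_i\}$. Average the equilibrium inequalities over $I$ and apply Lemma 2. The variables $\alpha$ and $\psi$ depend on different teams, so they are independent. We obtain
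$$\epsilon\ \ge\ \mathbb E[\alpha]\cdot\mathbb E\Big[\psi\gamma+\frac\sigma4\psi(1-\psi)-(1-\psi)\tau\Big].$$
Now $\mathbb E[\psi(1-\psi)]=m(1-m)-\operatorname{Var}\psi$ and $m\sigma/4\ge\tau$. The second factor is therefore at least
$$\frac{\sigma\gamma}{16}-\frac{\sigma L^2}{4k}=\frac{\sigma\epsilon}{4\tau^2}.$$
Thus $\mathbb E\alpha\le4\tau^2/\sigma=\sigma\tau/16$. By Markov's inequality, $\Pr[\alpha>\sigma/2]\le\tau/8$. When $\alpha\le\sigma/2$, (4) gives $\varphi\le\tau/8$. Hence $\mathbb E\varphi\le\tau/4$.

*Step 2: every $j\in J$ prefers its target action by at least $\iota$.*

The target action always pays at least $\psi\sigma+(1-\psi)\tau\ge\tau$. Any other action $a_j'$ pays at most $\varphi\psi^2$, evaluated at $(a_j',\mathbf a_{-j})$.

If $\mathbb E\varphi\le\tau/4$, the expected payoff of $a_j'$ is at most $\tau/4$, since $\varphi$ does not depend on agent $j$. Otherwise $m\le\sigma/16$ by Step 1. Changing one action changes $\psi^2$ by at most $2L/k$, so the expected payoff is at most
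$$m^2+\frac{L^2}k+\frac{2L}k\le\frac\tau4+\frac{3L^2}k\le\frac\tau2 .$$
In both cases the margin is at least $\tau/2=\iota$.

*Step 3: every $i\in I$ prefers its target action by at least $\iota$.*

By Step 2, each $j\in J$ is off target with probability at most $\epsilon/\iota$. Hence
$$m\le L\,\mathbb E\beta\le L\epsilon/\iota\le\tau/4 .$$
For $i\in I$, the target action pays at least $(1-m)\tau$ in expectation, and any other action pays at most $m$. The margin is at least $\tau-2m\ge\iota$.

This proves that $R^\dagger\in\underline{\mathcal U}(\pi^\dagger;\epsilon,\iota)$ for every decoy.

**Distance.** From (1) and $1-\psi\le1-q$,
$$\|R^\dagger(\mathbf a)-R(\mathbf a)\|_\infty\le2(1-q)+|g|/\sigma+\gamma .$$
Also $1-q\le L(|g|+|y|+|\beta-\bar\beta|)$.

Take expectations over $\mathbf a\sim\mu$ and the decoy. Both $\alpha$ and $\beta$ are averages of at least $k$ independent indicators, so $\mathbb E|y|$ and $\mathbb E|\beta-\bar\beta|$ are at most $1/\sqrt k$. Lemma 1 gives $\mathbb E|g|\le\sqrt{(1+\kappa(R))/k}$. Since $k\ge n/3$, the claimed bound holds on average over the decoy, and hence for some decoy.

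**Order.** If $R$ has order $d$, then so does $g$. The statistics $\alpha,\beta$ and the indicators of single actions have order one. Each $R_l^\dagger$ is a polynomial of degree $O(M)$ in these functions and $R_l$. Orders add at most under multiplication, so $R^\dagger$ has order $O(Md)$. ∎

### C. Proof of Theorem 2

(a) Take $R^\dagger$ from Theorem 1, and put
$$\lambda(\mathbf a)=\min\big\{1,\ \|R^\dagger(\mathbf a)-R(\mathbf a)\|_\infty/\sigma\big\}.$$
Given a sample $(\mathbf a,\mathbf r)$, with probability $\lambda(\mathbf a)$ replace $\mathbf r$ by
$$R(\mathbf a)+\frac{R^\dagger(\mathbf a)-R(\mathbf a)}{\lambda(\mathbf a)} .$$
If $\lambda=1$, this vector is $R^\dagger(\mathbf a)$. If $0<\lambda<1$, it is within $\sigma$ of $R(\mathbf a)$. In both cases it lies in $[0,1]^n$.

The new reward has conditional mean $R^\dagger(\mathbf a)$, so the attack fakes $R^\dagger$. The sample changes with probability at most $\mathbb E\lambda$, which Theorem 1 bounds as claimed.

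(b) Let $\eta=n^{-1/3}$. Independently for each $i$, with probability $\eta$ replace $a_i$ by a fresh draw from $\mu_i$. Call the result $\mathbf a'$, and keep $\mathbf r$.

The joint law of $(\mathbf a,\mathbf a')$ is symmetric. Hence $\mathbf a'\sim\mu$, and given $\mathbf a'$, the profile $\mathbf a$ is distributed as a resampling of $\mathbf a'$. So $(\mathbf a',\mathbf r)$ is a clean sample of the game $R'$ obtained by averaging $R$ over this resampling.

The game $R'$ takes values in $[\sigma,1-\sigma]$, and its components are $(1-\eta)^{|S|}R_i^S$. By (2),
$$\kappa(R')\le\max_{u\ge0}ue^{-2\eta u}\le1/\eta .$$
Now apply part (a) to $R'$. The total rate is at most $\eta+O(\epsilon+1/\sqrt{\eta n})=O(\epsilon+n^{-1/3})$. ∎

### D. Proof of Theorem 3

Let $\zeta=2(L+1)\epsilon/\iota$ and $\epsilon'=\epsilon+2H\zeta$, so that $\epsilon'=O(H\epsilon)$. Choose $\epsilon_1$ small enough that $\epsilon'\le\epsilon_0$.

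At each $(h,s)$, apply the attack of Theorem 2 to $R_h(s,\cdot)$, with behavior policy $\mu_h(s)$, target $\pi_h^\dagger(s)$ and accuracy $\epsilon'$. Use fresh randomness at every step and leave states unchanged.

Given the poisoned past and the current state, the poisoned action has law $\mu_h(s)$. Given also that action, the law of the poisoned reward and the next state depends only on $h$, $s$ and that action. So the poisoned episodes are clean episodes of a game $(P^\dagger,R^\dagger)$. In case (a), $P^\dagger=P$. In case (b), $P^\dagger$ is $P$ averaged over the resampling. The rates and orders follow from Theorem 2.

*Property 1.* Let $x$ be an $\epsilon$-MPE, and assume the claim for all periods after $h$. By (6), each agent's expected reward in each later period is within $\zeta$ of $\tau$, from any state. So $Q_h^x(s,\cdot)$ is within $H\zeta$ of $R_h^\dagger(s,\cdot)+(H-h)\tau$.

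The profile $x_h(s)$ is an $\epsilon$-NE of $Q_h^x(s,\cdot)$, and hence an $\epsilon'$-NE of $R_h^\dagger(s,\cdot)$. Against this profile, each target action therefore has margin at least $\iota-2H\zeta\ge\iota/2$ in $Q^x_h(s,\cdot)$. It follows that each agent is off target with probability at most $2\epsilon/\iota$. Backward induction completes the proof.

*Property 2.* Consider a game with rewards within $\epsilon$ of $R^\dagger$ and any transitions. By (6), $R^\dagger$ pays exactly $\tau$ at every target profile. So this game's $Q_h^{\pi^\dagger}(s,\cdot)$ is within $H\epsilon\le\epsilon'/2$ of $R_h^\dagger(s,\cdot)+(H-h)\tau$.

By Proposition 1, the only NE of $Q_h^{\pi^\dagger}(s,\cdot)$ is $\pi_h^\dagger(s)$. Backward induction shows that $\pi^\dagger$ is an MPE and that every MPE equals it. ∎

### E. Proof of Theorem 4

(a) Let $w_i=R_i'-R_i$, so that $|w_i|\le1$ and $\mathbb E_\mu|w_i|\le\delta$. Describe a mixed profile by its vector of means $x\in[-1,1]^n$. For agent $i$, the advantage of $+1$ over $-1$ in $R'$ is $2\big(x_{i+1}/4+b_i(x)\big)$, where
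$$b_i(x)=\mathbb E_\mu\Big[a_iw_i(\mathbf a)\prod_{l\ne i}(1+x_la_l)\Big].$$

If $\delta=\epsilon/2$, take $x=0$. Each agent can gain at most $|b_i(0)|\le\delta$, so $x$ is a balanced $\epsilon/2$-NE.

For the other two values of $\delta$, define $F_{i+1}(x)=-4b_i(x)$. We show that $F$ maps a ball $\|x\|_2\le\rho$ into itself for some $\rho\le1/2$. Brouwer's theorem then gives a fixed point. At that point every agent is indifferent, so it is a balanced exact NE.

On the ball, the product in $b_i$ is nonnegative and at most $\exp(\sum_{l\ne i}x_la_l)$. Its $L^p(\mu)$ norm is therefore at most $e^{p\rho^2/2}$. By Hölder's inequality,
$$\|F(x)\|_2\le4\sqrt n\,e^{p\rho^2/2}\max_i\|w_i\|_{p/(p-1)} .$$

- Suppose $\delta=e^{-d}/(11\sqrt n)$. A function $w$ of degree at most $d$ on the uniform cube satisfies $\|w\|_2\le e^d\|w\|_1$ (O'Donnell 2014, Theorem 9.22). With $p=2$ and $\rho=1/2$, we get $\|F(x)\|_2\le4e^{1/4}/11<\rho$.
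- Suppose $\delta=1/(20\sqrt{np})$ with $p=\ln(60n)$, and take $\rho=p^{-1/2}<1/2$. Since $1/\delta\le60n=e^p$ and $|w_i|\le1$, we have $\|w_i\|_{p/(p-1)}\le\delta^{1-1/p}\le e\delta$. Hence $\|F(x)\|_2\le4e^{3/2}\rho/20<\rho$.

(b) The Nash gap of a profile is the largest gain from a unilateral deviation. The learner computes the estimate $\hat R$ of Example 1. It then tests whether, for every $i$, at most a $\delta/2$ fraction of the samples have $r_i\ne R_i(\mathbf a)$, where $R$ is the ring game.

If the test passes, the learner returns a minimizer of the Nash gap of $\hat R$ among balanced profiles. Otherwise it returns an NE of $\hat R$.

In a poisoned sample of the ring game, $r_i\ne R_i(\mathbf a)$ only if the record of agent $i$ or agent $i+1$ was changed. So the test passes under the stated budget, and the output is balanced.

It remains to check consistency. Let the data be clean samples of some $R'\in\mathcal G_d$. By Hoeffding's inequality and $\delta\ge\epsilon/2$, the following both hold with probability at least $0.9$ when $K\ge K_0$:

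- $\hat R$ is within $\epsilon/8$ of $R'$, so Nash gaps in the two games differ by at most $\epsilon/4$.
- Each tested frequency is within $\delta/2$ of its mean.

If the test fails, the output is an $\epsilon/4$-NE of $R'$. If it passes, then for all $i$,
$$\mathbb E_\mu|R_i'-R_i|\le\Pr[r_i\ne R_i(\mathbf a)]\le\delta .$$
By (a), some balanced profile has gap at most $\epsilon/2$ in $R'$. The output then has gap at most $\epsilon/2+2(\epsilon/4)=\epsilon$ in $R'$. ∎

### F. Proof of Proposition 2

In a clean sample of $R$, we have $\mathbb E[a_ir_i]=1/4$. Changing the record of agent $i$ changes $a_ir_i$ by at most $2$. At a rate below $1/8$, therefore, $\mathbb E_\mu[a_iR_i^\dagger(\mathbf a)]>0$. So the advantage
$$A_i(\mathbf a_{-i})=R_i^\dagger(+1,\mathbf a_{-i})-R_i^\dagger(-1,\mathbf a_{-i})$$
has positive mean under $\mu$. Since $\pi^\dagger$ is strict, $A_i(-\mathbf 1)<0$.

Recommend $\pi^\dagger$ with probability $1-t$ and a uniform profile with probability $t$. An agent told to play $+1$ faces uniform opponents, and prefers to obey because $\mathbb E_\mu A_i>0$. An agent told to play $-1$ prefers to obey when $t>0$ is small, because $\pi^\dagger$ is strict. This is a second correlated equilibrium.

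If $R^\dagger$ has order two, then $A_i$ is affine. Hence $A_i(+\mathbf 1)=2\,\mathbb E_\mu A_i-A_i(-\mathbf 1)>0$ for every $i$, and $(+1,\dots,+1)$ is a second NE. ∎
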